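\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\To}{\Rightarrow}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\prot}{\mathrm{prot}}

\begin{document}

\title{Three Protected Preferences Suffice\\ in Defeasible Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The conclusions of a defeasible theory can be overturned by revising its
superiority relation alone. A natural safeguard is to protect some preferences
from revision. We ask how many have to be protected, if the rules may first be
rewritten with auxiliary atoms. We consider propositional theories made of
defeasible rules, whose facts range over $n$ atoms that no rule concludes.

We prove that three protected preferences always suffice. Every such theory
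has a rewriting, of size linear in the theory plus $O(n^2)$, that gives the
original conclusions on all facts under every superiority relation containing
three designated pairs. More generally, three pairs can reproduce exactly the
discretion left by any non-empty set of permitted superiority relations.

For theories that decide every literal on all facts, the least number of
protected pairs is exactly $\min\{3,\lceil\log_2(d+1)\rceil\}$, where $d$ is
the largest number of steps at which a conclusion is reversed as facts
accumulate. The constant bound needs both cyclic rules and conflicts left open
to revision. If either is forbidden, at least $\lceil\log_2(d+1)\rceil$ pairs
are required, as in Markov's theorem on negations in Boolean circuits.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a rule-based system with exceptions, whoever controls the priorities
controls much of the outcome. Governatori, Olivieri, Scannapieco and Cristani
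\cite{GOSC12} made this the basis of a theory of revision for Defeasible
Logic. Their reviser, like a party to a trial, must accept the facts and the
rules, but may propose a new superiority relation. They analyse when a
conclusion can be removed, added or replaced by its opposite in this way. Among
their closing suggestions is that some pairs of the superiority relation should
be \emph{protected}, so that no revision may violate them.

We look at protection from the side of the author of the rules. She wants
certain conclusions to follow from each set of facts, and she knows that every
unprotected preference may be changed later, by someone who has seen the facts.
She is free to choose the wording of the rules. \emph{How many preferences must
she protect?}

One might expect to pay one protected pair for each exception. A better
estimate comes from circuit complexity. A protected exception acts as a
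negation gate, and by Markov's theorem \cite{Markov} $\lceil\log_2(n+1)\rceil$
negations are sufficient, and in general necessary, for Boolean functions of
$n$ inputs. Conflicts that are left unprotected would seem to be of no help,
since the opponent decides them.

We show that the answer is three. Throughout, theories are propositional and
contain only defeasible rules, as in \cite{GOSC12}. Facts are drawn from $n$
\emph{evidential} atoms that do not occur in heads, and a rewriting may use
auxiliary atoms. In this setting we obtain the following results.
\begin{enumerate}
\item Every theory can be rewritten in polynomial time so that three protected
pairs secure all its conclusions, positive and negative, on all facts. Three
pairs can also imitate any number of protected pairs, leaving the reviser
exactly the options she had before (Theorem~\ref{thm:three} and
Corollary~\ref{cor:three}).
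\item If the theory decides every literal on all facts, the least number of
protected pairs is $\min\{3,\lceil\log_2(d+1)\rceil\}$, where $d\le n$ counts
reversals of conclusions along growing sets of facts
(Theorem~\ref{thm:exact}). In particular, two pairs are not always enough.
\item A rewriting that is acyclic, or that protects all of its conflicts,
needs at least $\lceil\log_2(d+1)\rceil$ pairs (Theorem~\ref{thm:lower}).
Thus the logarithmic barrier can be passed only by handing some conflicts to
the opponent.
\end{enumerate}

Section~\ref{sec:norms} gives the legal reading of the problem, and
Section~\ref{sec:dl} recalls the logic. Section~\ref{sec:upper} contains the
construction, and Section~\ref{sec:lower} the lower bounds and the exact count.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl}
lists what remains open.

\section{Protected Preferences in Legal Reasoning}\label{sec:norms}

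A legislator can state that one provision applies notwithstanding another, and
so remove their relative strength from dispute. All other conflicts remain open
to argument, for instance about which provision is the more specific.

\begin{example}\label{ex:statute}
A statute grants $n$ entitlements $p_1,\dots,p_n$. Entitlement $p_i$ is
forfeited on evidence $a_i$:
\[
r_i:\ \To p_i,\qquad s_i:\ a_i\To\neg p_i,\qquad s_i>r_i
\qquad(1\le i\le n).
\]
If the pair $s_i>r_i$ is open to dispute, a claimant against whom $a_i$ has
been established can argue for $r_i>s_i$ and recover $p_i$. With this wording,
all $n$ pairs have to be protected.
\end{example}

The number $n$ in the example belongs to the wording. We are interested in a
number that belongs to the content of the statute, that is, to the map from
evidence to verdicts. We therefore minimise over all wordings with the same
content. For Example~\ref{ex:statute} the minimum turns out to be one for
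$n=1$, two for $n=2,3$, and three for every $n\ge4$.

A legislator may also wish to grant a limited discretion, for example to let a
court rank \emph{lex superior}, \emph{lex posterior} and \emph{lex specialis}
as it sees fit, and do nothing else. Our upper bound covers this situation too.

\section{Defeasible Logic}\label{sec:dl}

We use the standard ambiguity blocking logic \cite{ABGM01}, in the fragment
without strict rules and defeaters adopted in \cite{GOSC12}. The complement of
a literal $q$ is $\non q$. A \emph{rule} $r:A(r)\To q$ has a finite set $A(r)$
of literals as antecedents and a literal $q$ as head. For a finite set $R$ of
rules, $R[q]$ is the set of rules with head $q$. Two rules \emph{conflict} if
their heads are complementary.

We fix $n\ge1$ \emph{evidential} atoms. Their literals are called evidential
and are never heads of rules.\footnote{A fact $a$ overrides every rule for
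$\neg a$, whatever the superiority relation. Likewise, with a strict rule
$a\to\neg p$ it overrides every defeasible rule for $p$. Both are protected
preferences in another form, so a count of protected pairs has to exclude
them.} A \emph{case} is a consistent set of evidential literals. A
\emph{theory} is a triple $D=(F,R,>)$, where $F$ is a case and $>$ is a
\emph{superiority relation}, that is, an acyclic relation on $R$. When the case
is left variable we call $(R,>)$ a \emph{system}.

A \emph{derivation} is a finite sequence of tagged literals $\pm\partial q$. A
rule is \emph{applicable} in a derivation $P$ if $P$ contains $+\partial a$ for
all its antecedents $a$, and \emph{discarded} if $P$ contains $-\partial a$ for
one of them. For evidential $q$, we may append $+\partial q$ if $q\in F$ and
$-\partial q$ otherwise. For other $q$ the conditions are as follows.
\begin{description}
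\item[$+\partial q$:] some rule in $R[q]$ is applicable, and every
$s\in R[\non q]$ is discarded or satisfies $t>s$ for some applicable
$t\in R[q]$.
\item[$-\partial q$:] every rule in $R[q]$ is discarded, or there is an
applicable $s\in R[\non q]$ such that every $t\in R[q]$ with $t>s$ is
discarded.
\end{description}

A literal $q$ is \emph{proved} in $D$ if some derivation contains
$+\partial q$, \emph{refuted} if some derivation contains $-\partial q$, and
\emph{decided} if it is proved or refuted. No literal is both \cite{ABGM01}. A
rule is applicable, or discarded, \emph{in $D$} if it is so in some derivation.
A theory is \emph{decisive} if it decides every literal, and a system is
decisive if it is so in every case. A set of rules is \emph{acyclic} if the
atoms can be ordered so that in each rule the atoms of the antecedents precede
the atom of the head.

We need three elementary properties.

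\begin{lem}\label{lem:basic}
The following hold in every theory.
\begin{enumerate}
\item[(a)] If some rule for $q$ is applicable and all rules for $\non q$ are
discarded, then $q$ is proved.
\item[(b)] If the antecedents of all rules for $q$ and $\non q$ are decided,
then so is $q$. Hence a theory with an acyclic set of rules is decisive.
\item[(c)] If $q$ is proved, then $\non q$ is refuted.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is immediate. In (b), each rule concerned is either applicable or
discarded, and then each proof condition is the negation of the other. Part (c)
holds for evidential $q$ because cases are consistent. Otherwise take an
applicable $r\in R[q]$ that is maximal among such rules in the transitive
closure of $>$. If $s\in R[\non q]$ and $s>r$, then no applicable rule for $q$
is superior to $s$, so $s$ is discarded. Thus $r$ witnesses
$-\partial\non q$. \qed
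\end{proof}

When no conflict is left unresolved, the proof conditions become simpler.

\begin{lem}\label{lem:linear}
Suppose that $>$ compares every two conflicting rules. For non-evidential $q$,
the conditions for appending $+\partial q$ and $-\partial q$ to a derivation
are equivalent, respectively, to:
\begin{description}
\item[$(+)$] there is an applicable $r\in R[q]$ such that every
$s\in R[\non q]$ with $s>r$ is discarded;
\item[$(-)$] every $r\in R[q]$ is discarded or satisfies $s>r$ for some
applicable $s\in R[\non q]$.
\end{description}
\end{lem}
\begin{proof}
Extend $>$ to a linear order. This changes nothing on conflicting pairs. If the
condition for $+\partial q$ holds, the highest applicable rule for $q$
witnesses $(+)$. Conversely, a witness for $(+)$ is superior to all
undiscarded rules for $\non q$.

Both negative conditions hold if all rules for $q$ are discarded. Otherwise let
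$r$ be the highest undiscarded one. Then both say that some applicable rule for
$\non q$ lies above $r$. \qed
\end{proof}

\section{Protecting Defeasible Preferences}\label{sec:upper}

We first make the problem precise. Let $L(R)$ be the set of literals over the
evidential atoms and the atoms of $R$. The \emph{behaviour} of a system on a
set $L$ of literals is the map that assigns to each case the literals of $L$
that are proved and those that are refuted.

\begin{defn}
A \emph{protected system} is a pair $(R',\Pi)$, where $\Pi$ is an acyclic
relation on the set of rules $R'$. A \emph{revision} of it is any superiority
relation $\succ$ on $R'$ that contains $\Pi$.

It \emph{immunises} $(R,>)$ if, for every revision $\succ$, the systems
$(R',\succ)$ and $(R,>)$ have the same behaviour on $L(R)$. The
\emph{protection number} $\prot(R,>)$ is the least $|\Pi|$ among the protected
systems that immunise $(R,>)$.
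\end{defn}

The definition quantifies over all cases and all revisions, so the reviser may
choose her preferences after seeing the case. The next definition expresses
limited discretion.

\begin{defn}
A \emph{policy} for $R$ is a non-empty set $\mathcal Q$ of superiority
relations on $R$. A protected system \emph{implements} $\mathcal Q$ if the
behaviours on $L(R)$ of its revisions are exactly those of the systems $(R,>)$
with ${>}\in\mathcal Q$.
\end{defn}

Immunising $(R,>)$ is the same as implementing the policy $\{>\}$.

\subsection{Plain atoms and switches}

A non-evidential atom is \emph{plain} if there is no rule for its negation.
Whatever the superiority relation, a plain atom is proved iff one of its rules
is applicable, and refuted iff all of them are discarded.

Let $\varphi$ be built from literals by $\wedge$ and $\vee$, with $\top$ and
$\bot$ as the empty conjunction and disjunction. We write $a:=\varphi$ for the
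following rules. There is a fresh plain atom for each compound subformula, and
$a$ is the plain atom for $\varphi$. A conjunction has one rule, with its
conjuncts as antecedents. A disjunction has one rule for each disjunct. Thus a
conjunction is refuted as soon as one conjunct is, and a disjunction is proved
as soon as one disjunct is. In these formulae $\neg m$ is simply a literal. It
does not stand for failure to prove $m$.

Failure is expressed by a protected pair. The \emph{switch} $(b,y)$ consists of
\[
r:\ \To y,\qquad s:\ b\To\neg y,\qquad\text{with $(s,r)$ protected},
\]
and there are no other rules for $y$ or $\neg y$. Under every revision, if $b$
is refuted then $y$ is proved and $\neg y$ is refuted. If $b$ is proved then
$\neg y$ is proved and $y$ is refuted.

\subsection{Counting with three switches}

Plain atoms can establish that \emph{at least} $j$ of $N$ given literals hold.
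The difficulty is to establish that \emph{fewer} than $j$ hold. Suppose, then,
that we have atoms $x_0,\dots,x_N$ and an unknown $\ell\in\{0,\dots,N\}$ such
that
\begin{equation}\label{eq:x}
x_j\text{ is proved for }j\le\ell\text{ and refuted for }j>\ell.
\end{equation}

\begin{defn}\label{def:ladder}
The \emph{ladder} on $x_0,\dots,x_N$ has three switches $(b_c,y_c)$, whose
subscripts are read modulo $3$, and rows $j=0,\dots,N+1$. Row $j$ consists of
$m_{j,0}:=\top$, the unprotected conflicts
\[
u_{j,h},\,m_{j,h-1}\To m_{j,h},\qquad v_{j,h}\To\neg m_{j,h}
\qquad(1\le h\le j+2),
\]
and the definitions
\begin{align*}
u_{j,h}&:=x_j\vee t_{j-1,h-1}\vee u_{j,h+1} &&(1\le h\le j),\\
v_{j,h}&:=x_j\vee(t_{j-1,h-2}\wedge y_{h-2}) &&(1\le h\le j+2),\\
t_{j,h}&:=m_{j,h}\wedge\neg m_{j,h+2} &&(0\le h\le j),\\
e_j&:=\bigvee_{0\le h<j}(m_{j,h+1}\wedge\neg m_{j,h+2}\wedge y_h).
\end{align*}
The last row feeds back into the switches:
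\[
b_c:=\bigvee\{t_{N+1,h}: 0\le h\le N+1,\ h\equiv c+1 \pmod 3\}.
\]
The atom $x_{N+1}$, and the atoms $t_{j,h}$ and $u_{j,h}$ with indices outside
the stated ranges, have no rules and are therefore refuted.
\end{defn}

The ladder has size $O(N^2)$. Each row is a unary counter, whose value is the
last $h$ with $m_{j,h}$ proved. In row $\ell$ the atom $x_\ell$ supports both
sides of the conflicts, so the reviser sets the value, say to $i$. The ladder
responds by proving $y_i$, refuting $y_{i-1}$, and forcing all later rows to
the value $i+1$. Now $e_j$ says that row $j$ has some value $h+1$ with $y_h$
proved. This is true of the later rows. It is false of row $\ell$, whichever
$i$ was chosen.

\begin{lem}\label{lem:ladder}
Consider a theory that contains the ladder, has no other rules for the atoms it
introduces or their negations, and whose superiority relation contains the
three protected pairs. If \eqref{eq:x} holds, then $e_\ell$ is refuted and
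$e_j$ is proved for all $j>\ell$. Moreover, all literals of the ladder are
decided.
\end{lem}
\begin{proof}
The rules are cyclic, so the order of the steps matters. Each step uses only
conclusions that have already been derived.

\smallskip\noindent\emph{Step 1: row $\ell$.}
Since $x_\ell$ is proved, every $v_{\ell,h}$ is proved, and $u_{\ell,h}$ is
proved for $h\le\ell$. For $h>\ell$ it is refuted. By
Lemma~\ref{lem:basic}(b) and induction on $h$, every $m_{\ell,h}$ is decided.
If one of them is refuted then so is the next, and $m_{\ell,\ell+1}$ is
refuted. So there is a largest $i$ with $m_{\ell,i}$ proved, and
$0\le i\le\ell$. Using Lemma~\ref{lem:basic}(c),
\begin{equation}\label{eq:row}
m_{\ell,h}\text{ is refuted for }h>i,\qquad
\neg m_{\ell,h}\text{ is refuted for }h\le i.
\end{equation}
The rule for $m_{\ell,i+2}$ is discarded, so $\neg m_{\ell,i+2}$ is proved.
Hence $t_{\ell,i}$ is proved. By \eqref{eq:row}, $t_{\ell,h}$ is refuted for
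$h\notin\{i-1,i\}$.

\smallskip\noindent\emph{Step 2: $y_i$ is proved.}
We claim that $t_{j,h}$ is refuted whenever $j\ge\ell$ and
$h\notin\{i-1,i\}$. Step 1 covers $j=\ell$. For $j>\ell$, the atom $x_j$ is
refuted, and so is $t_{j-1,h}$ by induction. Then $v_{j,h+2}$,
$\neg m_{j,h+2}$ and $t_{j,h}$ are refuted in turn.

The claim applies to row $N+1$. Neither $i-1$ nor $i$ is congruent to $i+1$
modulo $3$. So $b_i$ is refuted and $y_i$ is proved. The claim also gives, for
all $j>\ell$,
\begin{equation}\label{eq:uv}
v_{j,h}\text{ is refuted for }1\le h\le i,\qquad
u_{j,h}\text{ is refuted for }h\ge i+2,
\end{equation}
the second part by downward induction on $h$.

\smallskip\noindent\emph{Step 3: $y_{i-1}$ is refuted.}
We show by induction that $t_{j,i}$ is proved for all $j\ge\ell$. Let $j>\ell$,
so that $i+1\le j$, and suppose $t_{j-1,i}$ is proved. Then $u_{j,i+1}$ is
proved, and hence so is $u_{j,h}$ for $1\le h\le i+1$. By \eqref{eq:uv} and
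Lemma~\ref{lem:basic}(a), the atoms $m_{j,0},\dots,m_{j,i}$ are proved in turn.
Next, $v_{j,i+2}$ is proved from $t_{j-1,i}$ and $y_i$, whereas $u_{j,i+2}$ is
refuted. So $\neg m_{j,i+2}$ is proved, and with it $t_{j,i}$.

In particular $t_{N+1,i}$ is proved. Thus $b_{i-1}$ is proved and $y_{i-1}$ is
refuted.

\smallskip\noindent\emph{Step 4: the atoms $e_j$.}
Let $j>\ell$. As $x_j$ and $y_{i-1}$ are refuted, so is $v_{j,i+1}$. The rule
for $m_{j,i+1}$ is applicable by Step 3, so $m_{j,i+1}$ is proved. Hence the
disjunct of $e_j$ with $h=i$ is proved.

In $e_\ell$, the disjuncts with $h\ge i$ or $h\le i-2$ are refuted by
\eqref{eq:row}. The disjunct with $h=i-1$, if present, contains $y_{i-1}$. So
$e_\ell$ is refuted.

\smallskip\noindent\emph{Step 5: the remaining literals.}
Since $m_{N+1,i+1}$ is proved, $t_{N+1,i-1}$ is refuted. Together with Step 2
this refutes $b_{i+1}$. All three switches are now decided. The other atoms are
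decided row by row by Lemma~\ref{lem:basic}(b), taking first the $u_{j,h}$ in
decreasing order of $h$, then the $v_{j,h}$, then the $m_{j,h}$ in increasing
order, and finally the $t_{j,h}$ and $e_j$. \qed
\end{proof}

Once the number of true inputs is known, each input can be negated by monotone
means. This step is familiar from negation-limited circuits
\cite{Fischer,BNT}.

\begin{prop}\label{prop:invert}
For literals $l_1,\dots,l_N$ there is a set of rules of size $O(N^2)$, with
fresh heads and three protected pairs, that defines atoms
$\bar l_1,\dots,\bar l_N$ with the following property. Under every revision, if
all $l_i$ are decided, then all the new literals are decided, and $\bar l_i$ is
proved iff $l_i$ is refuted.
\end{prop}
\begin{proof}
Let $\ell_i$ be the number of proved literals among $l_1,\dots,l_i$. Put
$c_{i,0}:=\top$ for $0\le i\le N$, and for $1\le i,j\le N$ put
\[
c_{0,j}:=\bot,\qquad c_{i,j}:=c_{i-1,j}\vee(c_{i-1,j-1}\wedge l_i).
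\]
Then $c_{i,j}$ is proved if $\ell_i\ge j$ and refuted otherwise. Attach the
ladder to $x_j=c_{N,j}$, so that \eqref{eq:x} holds with $\ell=\ell_N$. For
$1\le j\le N+1$ and $2\le i\le N$ put
\[
z_{N,j}:=e_j\wedge\dots\wedge e_{N+1},\qquad
z_{i-1,j}:=z_{i,j}\vee(l_i\wedge z_{i,j+1}),
\]
omitting the last disjunct when $j=N+1$. Then $z_{i,j}$ is proved if
$\ell_i<j$ and refuted otherwise. For $i=N$ this is Lemma~\ref{lem:ladder}, and
for smaller $i$ it follows by downward induction. Finally let
\[
\bar l_i:=\bigvee_{0\le j\le N}(c_{i-1,j}\wedge z_{i,j+1}).
\]
This atom is proved if $\ell_i\le\ell_{i-1}$, that is, if $l_i$ is refuted.
Otherwise it is refuted. \qed
\end{proof}

\subsection{Implementing a policy}

To measure sizes, we describe a policy by a Boolean circuit $C$ with $g\ge0$
inputs, whose outputs are labelled by distinct pairs of rules. Each input
vector yields the relation consisting of the pairs with output $1$, and the
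policy is the set of relations so obtained. Every policy has such a
description. We write $\|R\|$ and $\|C\|$ for sizes, counting all occurrences
of literals in $R$ and all gates, wires and outputs of $C$.

\begin{thm}\label{thm:three}
Let $\mathcal Q$ be a policy for $R$, described by a circuit $C$ with $g$
inputs. One can construct in polynomial time a protected system $(R',\Pi)$ with
$|\Pi|=3$ and
\[
\|R'\|=O\bigl((n+g)^2+\|R\|+\|C\|\bigr)
\]
that implements $\mathcal Q$. If $(R,>)$ is decisive for all
${>}\in\mathcal Q$, then $(R',\succ)$ is decisive for every revision $\succ$.
\end{thm}
\begin{proof}
For each input of $C$ take a fresh atom $w_i$ with the unprotected rules
$\To w_i$ and $\To\neg w_i$. In every case, $w_i$ is proved if the first rule
is superior to the second, and refuted otherwise. So each revision $\succ$
determines an input vector, and hence a relation ${>}\in\mathcal Q$ that does
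not depend on the case. Every member of $\mathcal Q$ arises in this way.

Apply Proposition~\ref{prop:invert} to the $2n$ evidential literals and
$w_1,\dots,w_g$. Its three pairs form $\Pi$. We now have the inputs of $C$ and
their complements. By De Morgan's laws, two plain atoms per gate compute the
value of the gate and its complement. For each output pair $(t,s)$ this gives
decided atoms $\sigma_{ts}$ and $\bar\sigma_{ts}$. The first is proved iff
$t>s$, and the second iff $t\not>s$.

Next we express the proof conditions of $(R,>)$ by plain atoms. For evidential
$q$ put $q^+:=q$ and $q^-:=\bar q$. For $r\in R$ and non-evidential
$q\in L(R)$ put
\begin{align*}
r^+&:=\bigwedge_{a\in A(r)}a^+,\qquad\qquad r^-:=\bigvee_{a\in A(r)}a^-,\\
q^+&:=\Bigl(\bigvee_{r\in R[q]}r^+\Bigr)\wedge
 \bigwedge_{s\in R[\non q]}\Bigl(s^-\vee\bigvee_t(\sigma_{ts}\wedge t^+)\Bigr),\\
q^-&:=\Bigl(\bigwedge_{r\in R[q]}r^-\Bigr)\vee
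 \bigvee_{s\in R[\non q]}\Bigl(s^+\wedge\bigwedge_t(\bar\sigma_{ts}\vee t^-)\Bigr).
\end{align*}
Here $t$ ranges over the rules in $R[q]$ for which $(t,s)$ is an output pair.
Finally add the rule $q^+\To q$ for each non-evidential $q\in L(R)$. This
completes $R'$, which does not contain the original rules. The size bound is
immediate.

Fix a case $F$ and a revision $\succ$, let $>$ be the relation it determines,
and put $D=(F,R,>)$ and $D'=(F,R',\succ)$. The proved atoms among the $q^\pm$
form the least set closed under the displayed formulae, and these are the proof
conditions of $D$. So $q^+$ is proved in $D'$ iff $q$ is proved in $D$, and
$q^-$ is proved in $D'$ iff $q$ is refuted in $D$. The formulae for $q^+$ and
$q^-$ are De Morgan duals, as are those for $r^+$ and $r^-$. By induction on
derivations, each atom of such a pair is therefore refuted iff its partner is
proved.

It remains to compare $D$ and $D'$ on a non-evidential $q\in L(R)$. If $q$ is
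proved in $D$, then $\non q$ is refuted in $D$ by Lemma~\ref{lem:basic}(c). So
$q^+$ is proved and $(\non q)^+$ is refuted in $D'$, and $q$ is proved in $D'$.
If $q$ is refuted in $D$, then $q^+$ and $q$ are refuted in $D'$. Conversely,
if $q$ is proved in $D'$, then so is $q^+$, and $q$ is proved in $D$. If $q$ is
refuted in $D'$, then $q^+$ is refuted or $(\non q)^+$ is proved. Either way
$q$ is refuted in $D$.

If $D$ is decisive, then all $q^\pm$ are decided, and so are the remaining
literals of $D'$ by Proposition~\ref{prop:invert} and
Lemma~\ref{lem:basic}(b). \qed
\end{proof}

\begin{cor}\label{cor:three}
\begin{enumerate}
\item Every system $(R,>)$ is immunised by a protected system with three pairs
and size $O(n^2+\|R\|+|{>}|)$.
\item For every protected system $(R,\Pi_0)$ one can construct in polynomial
time a protected system with three pairs whose revisions have exactly the same
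behaviours on $L(R)$.
\end{enumerate}
\end{cor}
\begin{proof}
For (1), use a circuit with no inputs and a constant output for each pair of
$>$. For (2), use a circuit that reads a relation $X$ on $R$ and returns
$X\cup\Pi_0$ if this is acyclic, and $\Pi_0$ otherwise. \qed
\end{proof}

By (2), each of the three canonical changes of \cite{GOSC12} is possible for a
literal of $L(R)$ after the rewriting exactly when it was possible before.

\section{Analysis of the Protection Number}\label{sec:lower}

We now determine when fewer than three pairs are enough. The relevant
parameter is the analogue of Markov's decrease number.

\begin{defn}
A pair of cases $F\subset G$ is a \emph{reversal} for $(R,>)$ if some literal
is proved in $(F,R,>)$ and refuted in $(G,R,>)$. The \emph{reversal number}
$d(R,>)$ is the largest number of reversals $(F_{i-1},F_i)$ in a chain of cases
$F_0\subset F_1\subset\dots\subset F_M$.
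\end{defn}

Clearly $d(R,>)\le n$. Equality holds in Example~\ref{ex:statute}, as one sees
by adding the facts $a_i$ one at a time.

\subsection{Lower bounds}

The lower bounds count only the rules that \emph{win} a protected pair. They
require no decisiveness.

\begin{thm}\label{thm:lower}
Let $(R',\Pi)$ immunise $(R,>)$. Let $K=\{s:(s,r)\in\Pi\text{ for some }r\}$
and $k=|K|$. Then $d(R,>)\le2^k-1$ under each of the following assumptions:
\begin{enumerate}
\item $k\le2$;
\item $R'$ is acyclic;
\item $\Pi$ compares every two conflicting rules of $R'$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix a chain $F_0\subset\dots\subset F_M$ with $d=d(R,>)$ reversals. For the
first two parts we follow a reviser who defends her earlier conclusions for as
long as she can.

Fix a linear order on $K$ compatible with $\Pi$. For a consistent set $S$ of
literals, let $\succ_S$ be a linear order on $R'$ with three blocks. The rules
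of $K$ are on top, in the fixed order. The other rules with head in $S$ come
next, and the remaining rules last. This is a revision, and
Lemma~\ref{lem:linear} applies to it. Two properties are immediate:
\begin{description}
\item[(O1)] If $q\in S$, $r\in R'[q]$, $s\in R'[\non q]$ and $s\succ_S r$,
then $s\in K$.
\item[(O2)] For $s\in K$, whether $s\succ_S r$ holds does not depend on $S$.
\end{description}

Start with $S_0=\emptyset$. Given $S_i$, let $D_i=(F_i,R',\succ_{S_i})$ and let
$T_i$ be the set of literals it proves. Call $i$ a \emph{break} if $D_i$
refutes a member of $S_i$. Put $S_{i+1}=T_i$ if $i$ is a break, and
$S_{i+1}=S_i\cup T_i$ otherwise. By Lemma~\ref{lem:basic}(c), $S_{i+1}$ is
consistent. Since $T_{i-1}\subseteq S_i$, each reversal $(F_{i-1},F_i)$ makes
$i$ a break. So there are at least $d$ breaks.

\smallskip\noindent\emph{Claim.} Let $j<i$ and $q\in T_j\cap S_i$. Let $P$ be
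a derivation in $D_i$ to which $-\partial q$ can be appended. Suppose that no
rule for $q$ that is applicable in $D_j$ is discarded in $P$. Then some
$s\in K$ with head $\non q$ is applicable in $P$ and discarded in $D_j$.

Indeed, $q$ is not evidential, as $F_j\subseteq F_i$. Let $r$ witness $(+)$ for
$q$ in $D_j$. It is not discarded in $P$. By $(-)$, some $s\in R'[\non q]$ with
$s\succ_{S_i}r$ is applicable in $P$. By (O1) and (O2), $s\in K$ and
$s\succ_{S_j}r$. So $s$ is discarded in $D_j$, which proves the claim.

\smallskip\noindent\emph{Part 1.}
For a break $i$, let $i^-$ be the previous break, or $0$ if there is none. Then
$S_i$ is the union of the $T_j$ with $i^-\le j<i$. Take a derivation in $D_i$
that refutes a member of $S_i$, and let $P_i$ be the part before the first line
that does so. The Claim applies to $P_i$. It gives a rule $s_i\in K$ such that
\begin{equation}\label{eq:wake}
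s_i\text{ is applicable in }P_i,\text{ and discarded in some }D_j
\text{ with }i^-\le j<i.
\end{equation}

Let $i<i'$ be consecutive breaks. The antecedents of $s_i$ lie in $T_i$, and
hence in $S_j$ for $i<j\le i'$. Therefore
\begin{equation}\label{eq:stay}
s_i\text{ is discarded neither in }P_{i'}\text{ nor in any }D_j
\text{ with }i\le j<i'.
\end{equation}
By \eqref{eq:wake} for $i'$, we get $s_{i'}\ne s_i$. So there is no break if
$k=0$, and at most one if $k=1$.

Let $k=2$, and suppose there are four consecutive breaks $i_1<i_2<i_3<i_4$.
Then $K=\{s_{i_1},s_{i_2}\}$ and $s_{i_4}=s_{i_2}$. Neither rule of $K$ is
discarded in $P_{i_2}$: the first by \eqref{eq:stay}, and the second because it
is applicable there. Let $W$ be the set of literals proved in $P_{i_2}$. By
$(+)$, each non-evidential $q\in W$ has a rule $r_q$ whose antecedents are
proved in $P_{i_2}$ before $q$, and above which there is no conflicting rule of
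$K$.

We show that $W\subseteq T_j$ for all $j\ge i_2$. This holds for $j=i_2$. If it
holds for $j-1$, then $W\subseteq S_j$. By (O1) and (O2), no conflicting rule
at all lies above $r_q$ in $D_j$. The evidential members of $W$ are in $F_j$.
So induction along $P_{i_2}$ proves every member of $W$ in $D_j$.

Hence $s_{i_2}$ is applicable in every $D_j$ with $j\ge i_2$. This contradicts
\eqref{eq:wake} for $i_4$. Thus $d\le3$.

\smallskip\noindent\emph{Part 2.}
Now each $D_i$ is decisive. So $S_i\subseteq T_i$ unless $i$ is a break, and
$S_{i+1}=T_i$ for all $i$. Fix an order of the atoms that witnesses acyclicity,
and list $K$ according to the atoms of the heads. Let $\beta_i$ be the
$k$-digit binary number that records which rules of the list are applicable in
$D_i$, with the first rule most significant.

If $i\ge1$ is not a break, then $T_{i-1}\subseteq T_i$ and so
$\beta_i\ge\beta_{i-1}$. If $i$ is a break, choose $q\in T_{i-1}$ refuted in
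$D_i$ with the earliest possible atom. Consider the rules whose head atom is
not later than the atom of $q$. Those applicable in $D_{i-1}$ remain applicable
in $D_i$. By the Claim, one of these rules belongs to $K$ and changes from
discarded to applicable. So $\beta_i>\beta_{i-1}$. There are therefore at most
$2^k-1$ breaks.

\smallskip\noindent\emph{Part 3.}
We use the revision $\Pi$ itself. By a \emph{network} we mean a set of rules in
which all non-evidential literals are treated as unrelated plain atoms,
together with some \emph{links} $(b,y)$. The atom $y$ of a link is governed by
that link alone: it is proved once $b$ is refuted, and refuted once $b$ is
proved.

For each $s\in K$, add to $R'$ a rule $A(s)\To b_s$ and a link $(b_s,y_s)$,
with fresh atoms. Then add $y_s$ to the antecedents of each $r\in R'$ that
conflicts with $s$ and has $(s,r)\in\Pi$. By Lemma~\ref{lem:linear}, the
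resulting network has the same conclusions as $(R',\Pi)$ on $L(R')$ in every
case. Call a step of a chain a \emph{loss} if some proved atom ceases to be
proved. It suffices to show that a network with $k$ links has at most $2^k-1$
losses on any chain.

Call a conclusion \emph{direct} if it can be derived without using a link.
Direct proofs persist when the case grows, and direct refutations persist when
it shrinks. This settles $k=0$. For $k>0$, split the chain into three segments,
possibly empty. The last consists of the cases in which the atom $b$ of some
link is directly proved. The first consists of those other cases in which the
atom $b$ of some link is directly refuted. The middle segment is the rest.

By persistence, a single atom $b$ is directly refuted throughout the first
segment, so its link can there be replaced by $y:=\top$. Similarly, one link
can be replaced by $y:=\bot$ throughout the last segment. By induction, each of
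these segments has at most $2^{k-1}-1$ losses. In the middle segment no link
can ever be used. All its conclusions are direct, so no step starting there is
a loss. Allowing for the step that leaves the first segment, we obtain at most
$2(2^{k-1}-1)+1=2^k-1$ losses. \qed
\end{proof}

\subsection{The exact count}

The matching construction is Markov's \cite{Markov}, written with switches.

\begin{prop}\label{prop:markov}
A decisive system with reversal number $d$ is immunised by a protected system
with an acyclic set of rules and $k=\lceil\log_2(d+1)\rceil$ pairs.
\end{prop}
\begin{proof}
Let $T(F)$ be the set of literals that the system proves in case $F$. Let
$\lambda(F)<2^k$ be the largest number of reversals in a chain ending at $F$.
If $F\subseteq G$, then $\lambda(F)\le\lambda(G)$. If moreover
$\lambda(F)=\lambda(G)$, then $(F,G)$ is not a reversal, and decisiveness gives
$T(F)\subseteq T(G)$.

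Take switches $(b_1,y_1),\dots,(b_k,y_k)$. Write $\lambda(F)$ with $k$ binary
digits, the most significant first. Let $\gamma_i(F)$ be $\neg y_i$ if the
$i$th digit is $1$, and $y_i$ otherwise. For each case $F$ include the rules
\begin{align*}
F,\gamma_1(F),\dots,\gamma_{i-1}(F)&\To b_i
 &&\text{if the $i$th digit of $\lambda(F)$ is $1$},\\
F,\gamma_1(F),\dots,\gamma_k(F)&\To q
 &&\text{for each non-evidential }q\in T(F).
\end{align*}
The set of rules is acyclic, so every literal is decided.

Fix a case $G$ and a revision, and suppose that
$\gamma_1(G),\dots,\gamma_{i-1}(G)$ are proved. Then $b_i$ is proved iff there
is $F\subseteq G$ such that $\lambda(F)$ agrees with $\lambda(G)$ in the first
$i-1$ digits and has $i$th digit $1$. As $\lambda(F)\le\lambda(G)$, this
happens iff the $i$th digit of $\lambda(G)$ is $1$. So $\gamma_i(G)$ is proved,
and by induction this holds for all $i$.

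A rule of the second kind is therefore applicable iff $F\subseteq G$ and
$\lambda(F)=\lambda(G)$. The heads of these rules are exactly the
non-evidential members of the consistent set $T(G)$. These are proved, and the
other non-evidential literals of the original language are refuted. \qed
\end{proof}

\begin{thm}\label{thm:exact}
For every decisive system $(R,>)$ with reversal number $d$,
\[
\prot(R,>)=\min\{3,\lceil\log_2(d+1)\rceil\}.
\]
If the immunising rules are required to be acyclic, the least number of
protected pairs is $\lceil\log_2(d+1)\rceil$.
\end{thm}
\begin{proof}
The upper bounds are Corollary~\ref{cor:three}(1) and
Proposition~\ref{prop:markov}. The lower bounds are parts 1 and 2 of
Theorem~\ref{thm:lower}, since $|K|\le|\Pi|$. \qed
\end{proof}

The revisions used in parts 1 and 2 are linear orders with $K$ on top. So the
same numbers result if revisions must be transitive, or total. They also result
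if one protects rules instead of pairs, by ranking them in a fixed order above
all other rules. This corresponds to the basic juridical principles mentioned
in the conclusions of \cite{GOSC12}.

Although three pairs can be reached in polynomial time, it is hard to tell
whether fewer would do.

\begin{cor}
For each $k\in\{0,1,2\}$, it is coNP-complete to decide whether
$\prot(R,>)\le k$, given the evidential atoms and a system with $R$ acyclic.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:exact}, $\prot(R,>)>k$ iff some chain has $2^k$ reversals.
Such a chain needs at most eight cases, and inference in each takes linear time
\cite{Maher01}.

For hardness, let $\Gamma$ be a CNF formula. Make its variables and four fresh
atoms $a_1,\dots,a_4$ evidential. Take $c:=\Gamma$ and the system of
Example~\ref{ex:statute} with four entitlements, adding $c$ to the antecedents
of its eight rules. If $\Gamma$ is unsatisfiable, these rules are always
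discarded. The other rules define plain atoms, so $d=0$ and the protection
number is $0$. Otherwise start from a satisfying assignment and add the $a_i$
one at a time. This gives $d\ge4$, and the protection number is $3$. \qed
\end{proof}

\section{Related Work}\label{sec:related}

The revision model and the idea of protected pairs come from \cite{GOSC12}.
That paper and \cite{GOSC14} prove NP-completeness of revising a literal over a
given set of rules. The tautological literals of \cite{GOSC12}, which are
proved under every superiority relation, are conclusions that need no
protection. Its examples already exploit the fact that a reviser cannot obtain
both a literal and its complement, and the ladder rests on the same fact. We
are not aware of earlier work that counts protected pairs or minimises their
number over rewritings.

Antoniou, Billington, Governatori and Maher \cite{ABGM01} show that the
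superiority relation can be eliminated by means of auxiliary atoms. This does
not give immunity, because the resulting theory relies on conflicts staying
unresolved, and a reviser may resolve them. Theorem~\ref{thm:lower} shows that
in our setting no rewriting without protected pairs is immune once $d\ge1$.
Simulation under addition of facts is studied by Maher \cite{Maher12}, with a
fixed superiority relation in the simulating theory. The encoding of the proof
conditions in Theorem~\ref{thm:three} follows the idea of the meta-program for
Defeasible Logic \cite{ABGM06}. In argumentation, recent work treats the
expressivity of uncertain preferences \cite{YG} and the existence of
preferences that produce a given labelling \cite{ZYOV}.

Technically, the closest results concern negation-limited circuits. Markov
\cite{Markov} proved that a system of Boolean functions with decrease number
$d$ needs exactly $\lceil\log_2(d+1)\rceil$ negations. Fischer \cite{Fischer}
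and Beals, Nishino and Tanaka \cite{BNT} built small circuits that negate all
inputs with logarithmically many negations. Proposition~\ref{prop:markov} and
part 2 of Theorem~\ref{thm:lower} adapt Markov's argument, and the plan of
Theorem~\ref{thm:three}, an inverter followed by a monotone simulation, is
Fischer's. The new ingredients are the ladder and the proof that two protected
rules cannot replace it.

Markov's bound has been examined in other models. Morizumi showed that one
negation suffices for non-deterministic circuits with arbitrarily many guess
inputs \cite{Mor09}, whereas bounded-error randomness saves only a constant
number \cite{Mor12}. A non-deterministic circuit needs just one favourable
choice. The ladder must give every output correctly for \emph{every} choice of
the reviser. Huffman \cite{Huffman} proposed using feedback to reduce the
number of inverters to a constant. In the three-valued reading of cyclic
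circuits \cite{Malik,RB}, which is the one that matches derivations, feedback
alone cannot do this, as the proof of part 3 of Theorem~\ref{thm:lower} shows.
Finally, the cyclic reuse of three switches resembles the use of three labels
in bounded time-stamp systems \cite{IL}.

\section{Conclusions and Further Work}\label{sec:concl}

We asked how much of a superiority relation must be put beyond dispute in order
to secure the conclusions of a theory. For defeasible rules over evidential
facts, three pairs are enough, and they can also express any policy of limited
discretion. For decisive systems the protection number is $0$, $1$, $2$ or $3$
according as the reversal number is $0$, is $1$, is $2$ or $3$, or is at least
$4$. The ladder is not offered as a way of drafting statutes. It shows that a
cap on the number of protected preferences, once it reaches three, places no
limit on what a set of rules can entrench.

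Several questions remain. For systems that leave some literals undecided, our
bounds give
\[
\min\{3,\lceil\log_2(d+1)\rceil\}\le\prot(R,>)\le3,
\]
and we have not determined the exact value when $d\le3$. We have not
characterised the policies that can be implemented with fewer than three pairs,
nor do we know whether the quadratic term in Theorem~\ref{thm:three} is
necessary. It would also be interesting to count protected pairs when facts may
concern atoms that rules conclude, and in the ambiguity propagating variants of
the logic.

\end{document}
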